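\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathbb{D}_c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}

\title{Coalition Formation in Planted Gaussian Graph Games:\\
Four Coalitions Suffice, Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We determine how much noise local rules of coalition formation tolerate before their outcome depends on the order in which they are applied. The setting is a graph game with the utilitarian order, in which $n$ players belong to a fixed number of equally large camps, and centred pair values are perturbed by independent Gaussian noise of standard deviation $\sigma$. With high probability, all iterations of merges and splits end in the partition into camps only up to $\sigma$ of order $1/\sqrt{\ln n}$. Transfers raise this threshold to $n^{1/4+o(1)}$, and neither swaps nor arbitrary regroupings of three coalitions improve the exponent. Regroupings of four coalitions succeed up to the sharp threshold, of order $\sqrt{n/\ln n}$, at which the partition into camps ceases to be optimal.
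\end{abstract}

\section{Introduction}

\subsection{Approach}

Players can form coalitions by repeatedly applying simple rules that improve the current partition. Apt and Witzel \cite{AW09} studied two such rules, merge and split. They proved that a so-called $\Dc$-stable partition, if there is one, is reached from every initial partition and in every order of rule applications. They ended by proposing to admit further rules, notably transfers and swaps.

In arbitrary games such rules do not suffice. The examples of \cite{AR06} suggest that only unrestricted repartitioning is sure to reach an optimal partition. So it is natural to ask what the additional rules achieve in typical games, and whether some rule acting on a bounded number of coalitions is as good as the unrestricted one.

We answer these questions for graph games with a planted partition. There are $K\ge2$ equally large camps, where $K$ is fixed and the number $n$ of players grows. A pair of players is worth $1$ within a camp and $-1/(K-1)$ across camps, plus independent Gaussian noise of standard deviation $\sigma$. A coalition is worth the sum of its pairs, and a rule applies when it increases the total value. Say that a set of rules \emph{recovers the camps} if every iteration, from every initial partition, ends in the partition into camps. For each fixed small $\varepsilon>0$ the following holds with high probability.

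\begin{itemize}
\item Merge and split recover the camps only up to $\sigma$ of order $1/\sqrt{\ln n}$. For two camps the threshold is $1/(2\sqrt{\ln n})$, which is also where $\Dc$-stability is lost (Theorem~\ref{thm:one}).
\item Merge, split and transfer recover the camps if $\sigma\le c\,n^{1/4}/\sqrt{\ln n}$, where $c>0$ depends only on $K$ (Theorem~\ref{thm:two}).
\item If $\sigma\ge n^{1/4+\varepsilon}$, recovery fails even when, in addition, any three coalitions may repartition their members in any way (Theorem~\ref{thm:three}).
\item If any four coalitions may do so, the camps are recovered whenever $\sigma\le(1-\varepsilon)\sigma^*$ (Theorem~\ref{thm:four}). Here $\sigma^*$ is an explicit multiple of $\sqrt{n/\ln n}$, and for $\sigma\ge(1+\varepsilon)\sigma^*$ the partition into camps is not optimal.
\end{itemize}

The number four does not depend on $K$. Informally, it arises as follows. A wrong outcome consists of many coalitions, say $m$. The pair values add up to almost zero, so merging a few of these coalitions loses very little. The loss is repaid if the merged coalition recruits more than about a fraction $1/m$ of another coalition. A union of $j$ coalitions attracts a fraction of at least about $m^{-2/j}$. This is enough for $j=3$, while for $j=2$ it can fall short by a logarithmic factor.

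\subsection{Related work}

The closest works are \cite{AW09} and \cite{AR06}. Their rules are widely used in communication networks, see \cite{Saad09}. Graph games were introduced in \cite{DP94}. Stability against single-player deviations in random hedonic games, without a planted partition, is studied in \cite{BK24}.

Partitions closed under merge, split and transfer are the \emph{subset optimal} partitions of \cite{TWE19}, to which the iterated Leiden algorithm converges. So for our model Theorems~\ref{thm:two} and~\ref{thm:three} also identify the noise exponent up to which subset optimality forces the planted partition.

Local search for planted partitions is analyzed in \cite{CI01} and \cite{CKMS20}. These papers follow specific runs from specific initial partitions, whereas we deal with all runs and any number of coalitions. Bad local optima and barriers in the stochastic block model are exhibited in \cite{CKLS24} and \cite{Bha26}. The absence of bad local optima near the exact recovery threshold is proved for a continuous relaxation in \cite{MABB24}. We know of no earlier result that determines how the tolerated noise depends on the number of coalitions a rule may involve.

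That thresholds such as $\sigma^*$ are governed by single players is familiar from \cite{ABH16}. For Theorem~\ref{thm:three} we use the planting trick of \cite{AC08}, in the form of resampling from the posterior distribution by which \cite{MNSZ22} proved the spread lemma.

\subsection{Plan of the paper}

Section~\ref{sec:rules} introduces the rules and the games, and Section~\ref{sec:camps} collects basic facts about the partition into camps. Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:four} treat merges and splits, transfers, and regroupings of four coalitions. In Section~\ref{sec:three} we construct a wrong outcome for regroupings of three coalitions. Section~\ref{sec:concl} lists what remains open.

\section{Games and rules}
\label{sec:rules}

Let $N=\{1,\dots,n\}$. A \emph{coalition} is a non-empty subset of $N$, a \emph{collection} is a family of disjoint coalitions, and a \emph{partition} is a collection with union $N$. The coalition of a partition $P$ that contains $i$ is denoted by $P(i)$.

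An \emph{array} is a symmetric $n\times n$ matrix $w$ with zero diagonal. We put
\[
w(A,B):=\sum_{i\in A,\,j\in B}w_{ij},\qquad w(A):=\tfrac12w(A,A),
\]
and call $w(i,B):=w(\{i\},B)$ the \emph{affinity} of $i$ to $B$. The \emph{graph game} of $w$ is given by $v(A):=w(A)$. (Adding a multiple of $|A|$ makes $v$ non-negative and affects no comparison.) The value of a collection is the sum of the values of its coalitions.

Each of the following rules replaces a subcollection $\mathcal C$ of the current partition by a collection $\mathcal D$ with the same union and a strictly larger value.
\begin{description}
\item[merge:] $\mathcal D$ consists of one coalition.
\item[split:] $\mathcal C$ consists of one coalition.
\item[transfer:] $\mathcal C=\{A,B\}$ and $\mathcal D=\{A\setminus U,B\cup U\}$, where $U\subsetneq A$.
\item[swap:] $\mathcal C=\{A,B\}$ and $\mathcal D$ arises by exchanging a subset of $A$ with a subset of $B$.
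\item[$r$-regroup:] $\mathcal C$ has at most $r$ coalitions and $\mathcal D$ is arbitrary.
\end{description}
Splits, transfers and swaps are instances of 2-regroup. Every iteration of these rules terminates. A partition is \emph{closed} under a set of rules if none of them applies.

\begin{note}\label{note:closed}
A partition $P$ is closed under merge and split iff $w(A,B)\le0$ for all distinct $A,B\in P$ and $w(U,A\setminus U)\ge0$ for all $\emptyset\ne U\subsetneq A\in P$. If the latter inequalities are strict, then $P$ can be reached from the partition into singletons by merges.
\end{note}
\begin{proof}
If $A_1,\dots,A_k$ partition $A$, then
\[
v(A)-\sum_jv(A_j)=\sum_{i<j}w(A_i,A_j)=\tfrac12\sum_jw(A_j,A\setminus A_j).
\]
This gives the equivalence. In the strict case it also shows that whenever $A\in P$ is divided into several parts, two of them can merge.
\end{proof}

In our games ties have probability zero. So every closed partition constructed below is also an outcome of an iteration that starts from singletons.

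\begin{definition}
A partition is \emph{settled} if it is closed under merge, split and transfers of single players.
\end{definition}

By Note~\ref{note:closed} a partition closed under 2-regroup is settled. A settled partition $P$ satisfies
\begin{equation}\label{eq:single}
w(i,P(i))\ge\max\{0,w(i,B)\}\qquad\text{for all }i\in N,\ B\in P.
\end{equation}

We now define the random game. Fix $K\ge2$, let $K$ divide $n$, and let $P^*=\{N_1,\dots,N_K\}$ be a partition into \emph{camps} of size $n/K$. Take unit vectors $z_1,\dots,z_K$ with mutual inner products $-1/(K-1)$. Their sum is zero. Put $x_i:=z_k$ for $i\in N_k$. Let $g$ be a \emph{standard array}, that is, one whose entries above the diagonal are independent standard normal variables. Dividing the pair values of the introduction by $\sigma=\sigma(n)>0$, we get
\[
w_{ij}:=\mu\ip{x_i}{x_j}+g_{ij}\quad(i\ne j),\qquad\mu:=1/\sigma.
\]
With $d_A:=\sum_{i\in A}x_i$ we have, for disjoint $A$ and $B$,
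\begin{equation}\label{eq:decomp}
w(A,B)=\mu\ip{d_A}{d_B}+g(A,B),\qquad 2v(A)=\mu(\|d_A\|^2-|A|)+2g(A).
\end{equation}
Further, let
\[
L:=\ln n,\qquad\lambda(a):=3+\ln\frac na,\qquad
\sigma^*:=\sqrt{\frac nL\min\Bigl\{\frac1{2K},\frac K{4(K-1)^2}\Bigr\}}.
\]
The function $a\lambda(a)$ is increasing on $(0,n]$.

The abbreviation \emph{w.h.p.} means with probability tending to $1$ as $n\to\infty$. Implied constants depend only on $K$ and on a fixed $\varepsilon\in(0,1)$, and asymptotic estimates are uniform over the partitions considered. We freely use Gaussian tail estimates and the inequalities of Chernoff, Hoeffding and Azuma, see \cite{BLM13}. We also use the standard fact that the operator norm of a standard array of order $n$ exceeds $3\sqrt n$ with probability $e^{-\Omega(n)}$.

\section{The partition into camps}
\label{sec:camps}

We begin with bounds on the noise that hold for all coalitions at once.

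\begin{lemma}\label{lem:noise}
W.h.p. $\|g\|\le3\sqrt n$, $\max|g_{ij}|\le2\sqrt L$, $|g(N)|\le n\sqrt L$, and
\[
|g(A)|\le a\sqrt{a\lambda(a)},\qquad|g(A,B)|\le3b\sqrt{a\lambda(b)}
\]
for every coalition $A$ of size $a$ and every coalition $B$ of size $b\ge a$ disjoint from $A$.
\end{lemma}
\begin{proof}
The first three bounds are standard. There are at most $(en/a)^a=e^{a\lambda(a)-2a}$ sets of size at most $a$. The bound on $g(A)$ fails with probability at most $2e^{-(a+1)\lambda(a)}$, and $\sum_ae^{-2a-\lambda(a)}=O(1/n)$. The bound on $g(A,B)$ fails with probability at most $2e^{-4.5b\lambda(b)}$. For a given $b$ there are at most $e^{2b\lambda(b)}$ pairs, and $b\lambda(b)\ge L$.
\end{proof}

\begin{lemma}\label{lem:margin}
\begin{enumerate}[(i)]
\item If $\sigma\le(1-\varepsilon)\sigma^*$, then w.h.p. for all $i\in N_k$ and $l\ne k$
\[
w(i,N_k)-\max\{0,w(i,N_l)\}\ge c_0\mu n,\qquad\text{where }c_0:=\varepsilon/(4K).
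\]
\item If $\sigma\ge(1+\varepsilon)\sigma^*$, then w.h.p. $P^*$ is not settled, and hence not optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $w(i,N_k)$ has mean $\mu(n/K-1)$ and variance $n/K-1$. The variable $w(i,N_k)-w(i,N_l)$ has mean $\mu(n/(K-1)-1)$ and variance $2n/K-1$. The smaller of the two ratios of mean to standard deviation is $(1+o(1))\sqrt{2L}\,\sigma^*/\sigma$.

W.h.p. none of these $O(n)$ variables deviates from its mean by more than $(1+\varepsilon/4)\sqrt{2L}$ standard deviations. This gives (i).

For (ii) take the variables with the smaller ratio, for $i\in N_1$ and $l=2$. Any two of them have covariance $1$. So they are distributed as $n/K$ independent normal variables plus a common standard normal one. Their minimum lies $(1+o(1))\sqrt{2L}$ standard deviations below the mean w.h.p., which violates \eqref{eq:single}.
\end{proof}

\emph{From here to the end of Section~\ref{sec:four} we assume that $\sigma\le(1-\varepsilon)\sigma^*$.} In particular $\mu\sqrt n\ge\sqrt L$. We work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:margin}(i).

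\begin{lemma}\label{lem:near}
There is a constant $\delta>0$ such that w.h.p. every settled partition $P$ with coalitions $C_1,\dots,C_K$ satisfying $|C_k\sd N_k|\le\delta n$ equals $P^*$.
\end{lemma}
\begin{proof}
For small $\delta$ the $C_k$ are distinct. Let $U:=\bigcup_k(N_k\setminus C_k)$. Every set $C_k\sd N_k$, and every coalition of $P$ other than the $C_k$, lies in $U$. The restriction of $w$ to $U$ has norm at most $\theta:=\mu|U|+3\sqrt n$. Hence $|w(X,C_k)-w(X,N_k)|\le\theta|U|$ for all $X\subseteq U$, and the sum of $w(B,B)$ over the other coalitions $B$ is at most $\theta|U|$.

For $i\in U\cap N_k$ we have $w(i,C_k)-w(i,P(i))\le0$. Summing over $U$ and using Lemma~\ref{lem:margin}(i) we get
\[
c_0\mu n|U|\le(2K+1)\theta|U|.
\]
But $\theta\le(K\delta+o(1))\mu n$. So for small $\delta$ the set $U$ is empty.
\end{proof}

\section{Merges and splits}
\label{sec:one}

By \cite[Section 6]{AW09} a partition is $\Dc$-stable iff any two disjoint non-empty subsets of one of its coalitions gain by merging, and any set meeting several of its coalitions gains by splitting along them. Such a partition is the outcome of every iteration of merge and split. In a graph game the two conditions say exactly that $w_{ij}$ is positive within coalitions and negative across them.

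\begin{theorem}\label{thm:one}
\begin{enumerate}[(i)]
\item If $\sigma\le\dfrac{1-\varepsilon}{2(K-1)\sqrt L}$, then w.h.p. $P^*$ is $\Dc$-stable, so merge and split recover the camps.
\item If $\dfrac{1+\varepsilon}{2\sqrt{(K-1)L}}\le\sigma\le(1-\varepsilon)\sigma^*$, then w.h.p. some partition other than $P^*$ is closed under merge and split.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $\mu/(K-1)>2\sqrt L\ge\max|g_{ij}|$, so the noise changes no sign.

(ii) Call a set $S$ a \emph{club} if it has exactly one member in each camp and all its pairs have positive value. A pair across camps has positive value with probability $p\ge n^{-2/((K-1)(1+\varepsilon))}$, for large $n$.

Fix $\lceil L\rceil$ disjoint boxes, each with $b:=\lfloor n/L^3\rfloor$ players from every camp, and let $R$ be their union. The variance of the number of clubs in a box, divided by the square of its mean, is
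\[
O\Bigl(\sum_{j=2}^Kb^{-j}p^{-\binom j2}\Bigr)=o(1).
\]
So w.h.p. at least half of the boxes contain a club. Choose one club in each of these boxes, looking only at pairs inside $R$.

A club has $d_S=0$, so
\[
w(S,N_k\setminus S)=g(S,(N_k\cap R)\setminus S)+g(S,N_k\setminus R).
\]
W.h.p. the first term is $O(\sqrt{|R|L})=o(\sqrt n)$ for all $K$-element sets $S$. For the chosen clubs and all $k$, the second terms are independent, centred, and of variance $(1-o(1))n$. So w.h.p. some club $S$ has $w(S,N_k\setminus S)<0$ for all $k$.

We check that $\{S,N_1\setminus S,\dots,N_K\setminus S\}$ is closed. For $k\ne l$ we have $w(N_k\setminus S,N_l\setminus S)\le-\Omega(\mu n^2)+3n^{3/2}<0$, so no merge applies. The club cannot split. Finally, let $C:=N_k\setminus S$ and $U\subseteq C$ with $0<|U|\le|C|/2$. If $|U|\le c_0n/2$, then by Lemma~\ref{lem:margin}(i)
\[
w(U,C\setminus U)\ge|U|\bigl(c_0\mu n-\mu-2\sqrt L-\mu|U|-3\sqrt n\bigr)>0.
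\]
Otherwise $w(U,C\setminus U)\ge\mu|U||C|/2-3n^{3/2}>0$.
\end{proof}

For $K=2$ the two bounds meet. So with two camps the sufficient condition of \cite{AW09} identifies the threshold of merge and split exactly, to first order.

\section{Transfers}
\label{sec:two}

A transfer dissolves a club at once. We now show that a wrong partition survives transfers only if all its coalitions are small.

\begin{lemma}\label{lem:small}
W.h.p. the size $s$ of the largest coalition of every settled partition $P\ne P^*$ satisfies $\mu^2s=O(\lambda(s))$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant, on which the implied constants below do not depend. Suppose that $P$ is settled and $\sqrt{s\lambda(s)}\le\eta^3\mu s$. We prove that $P=P^*$. By Lemma~\ref{lem:noise}, disjoint sets $A,B$ of size at most $s$ satisfy
\begin{equation}\label{eq:eta}
|g(A,B)|\le3\eta^3\mu s^2,\qquad|g(B)|\le\eta^3\mu s|B|.
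\end{equation}

Call $B\in P$ \emph{large} if $|B|\ge\eta s$, and assign to it a camp $N_k$ that maximizes $|B\cap N_k|$. Since $B$ cannot split,
\[
0\le w(B\cap N_k,B\setminus N_k)\le-\mu|B||B\setminus N_k|/K^2+3\eta^3\mu s^2.
\]
Hence $|B\setminus N_k|=O(\eta|B|)$. Two large coalitions $B,B'$ with the same camp would have $w(B,B')\ge\mu\eta^2s^2/2-3\eta^3\mu s^2>0$. So each camp is assigned at most once.

Let $V$ be the union of the remaining coalitions. By \eqref{eq:eta} their total value is at most $\eta\mu sn$. Let $A\in P$ have size $s$ and camp $N_k$. By \eqref{eq:single},
\[
w(V\cap N_k,A)\le\sum_{i\in V}w(i,P(i))\le2\eta\mu sn.
\]
On the other hand, cutting $V\cap N_k$ into at most $2n/s$ pieces of size at most $s$ gives
\[
w(V\cap N_k,A)\ge\mu s|V\cap N_k|/2-6\eta^3\mu sn.
\]
So $|V\cap N_k|=O(\eta n)$.

The coalitions in $V$ cannot merge, so $v(V)\le\eta\mu n^2$. By \eqref{eq:decomp} and $\|g\|\le3\sqrt n=o(\mu n)$ this gives $\|d_V\|=O(\sqrt\eta\,n)$. Since
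\[
\ip{d_V}{z_l-z_k}=\tfrac K{K-1}\bigl(|V\cap N_l|-|V\cap N_k|\bigr),
\]
we obtain $|V|=O(\sqrt\eta\,n)$. Hence every camp is assigned to a large coalition and differs from it in $O(\sqrt\eta\,n)$ players. For small $\eta$, Lemma~\ref{lem:near} applies.
\end{proof}

\begin{lemma}\label{lem:shape}
W.h.p. every settled partition $P\ne P^*$ has the following properties, where $s$ is the size of its largest coalition and $\ell:=\lambda(s)$.
\begin{enumerate}[(i)]
\item $v(B)=O(|B|\sqrt{s\ell})$ for $B\in P$, and $\sum_{A\ne B\in P}|w(A,B)|=O(n\sqrt{s\ell})$.
\item $s\le n/\sqrt L$, and the coalitions of size at least $s/\ell^2$ contain at least $n/(10K)$ players.
\item $s\ge\sqrt n/(50K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:small}, $\mu s=O(\sqrt{s\ell})$. With Lemma~\ref{lem:noise} this bounds $v(B)$. All $w(A,B)$ are non-positive, so the sum of their absolute values over unordered pairs is $\sum_{B\in P}v(B)-v(N)$. Finally, $d_N=0$, so $-v(N)\le\mu n/2+n\sqrt L=O(n\sqrt{s\ell})$.

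(ii) From $\mu^2\ge L/n$ we get $L=O(\ell n/s)$, and hence $s\le n/\sqrt L$. In particular $\ell\to\infty$.

Fix a coalition $A$ of size at most $n/\sqrt L$. Some camp $N_k$ has $\ip{z_k}{d_A}\ge0$. Its members outside $A$ satisfy $w(i,A)\ge\sqrt{|A|}$ independently, each with probability above $0.15$. So at least $n/(8K)$ players do, except with probability $e^{-\Omega(n)}$. There are $e^{o(n)}$ such coalitions $A$, so w.h.p. this holds for all of them.

Applying this to the largest coalition of $P$, we see from \eqref{eq:single} that at least $n/(8K)$ players have $w(i,P(i))\ge\sqrt s$. The non-negative numbers $w(i,P(i))$ with $|P(i)|<s/\ell^2$ add up to at most
\[
n\Bigl(\mu s/\ell^2+2\sqrt{(s/\ell^2)\lambda(s/\ell^2)}\Bigr)=o(n\sqrt s).
\]
So only $o(n)$ of those players lie in such coalitions.

(iii) Call a pair of disjoint coalitions \emph{tight} if $|w(A,B)|\le n^{-1/5}\sqrt{|A||B|}$. In a fixed collection the pairs are tight independently, each with probability at most $n^{-1/5}$. If the collection has $M\ge5\sqrt n$ coalitions, then at least half of its pairs are tight with probability at most
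\[
2^{M^2}n^{-M(M-1)/20}\le n^{-25n/21}.
\]
There are at most $(n+1)^n$ collections, so w.h.p. this happens for none.

Suppose now that $s<\sqrt n/(50K)$. By (ii) we can choose $M:=\lceil n/(10Ks)\rceil\ge5\sqrt n$ coalitions of size at least $s/\ell^2$. By (i), at least half of their pairs satisfy
\[
\frac{|w(A,B)|}{\sqrt{|A||B|}}=O\Bigl(\frac{n\sqrt{s\ell}}{M^2}\cdot\frac{\ell^2}s\Bigr)=O\Bigl(\frac{s^{3/2}\ell^{5/2}}n\Bigr)=o(n^{-1/5}),
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:two}
There is $c=c(K)>0$ such that for $\sigma\le c\,n^{1/4}/\sqrt L$, w.h.p. $P^*$ is the only settled partition. So merge, split and transfer recover the camps, even if only single players may be transferred.
\end{theorem}
\begin{proof}
Take $\varepsilon=1/2$. By Lemmas~\ref{lem:small} and~\ref{lem:shape}(iii), a settled partition other than $P^*$ forces $\mu^2=O(L/\sqrt n)$. This is false when $c$ is small enough. Every iteration ends in a settled partition, which must therefore be $P^*$.
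\end{proof}

\section{Regrouping four coalitions}
\label{sec:four}

Besides merges, splits and transfers we need just one kind of step: three coalitions merge and at the same time recruit part of a fourth. The next lemma provides the recruits.

\begin{lemma}\label{lem:recruit}
W.h.p. the following holds for every positive integer $s\le n/\sqrt L$, where $q:=n/s$. Let $X,T_1,\dots,T_J$ be disjoint coalitions with $|X|\ge nq^{-0.01}$ and $q^{0.99}\le J\le q^2$. Then at least a fraction $q^{-0.82}$ of the pairs $(i,j)\in X\times\{1,\dots,J\}$ satisfy
\[
g(i,T_j)\ge1.27\sqrt{|T_j|\lambda(s)}.
\]
\end{lemma}
\begin{proof}
For fixed sets these events are independent. Since $1.27^2/2<0.81$ and $q\to\infty$, each has probability at least $q^{-0.81}$. By Chernoff's inequality the claim fails with probability at most $\exp(-nq^{0.17}/8)$. For each $s$ there are at most $(q^2+2)^n$ choices of the sets.
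\end{proof}

\begin{theorem}\label{thm:four}
If $\sigma\le(1-\varepsilon)\sigma^*$, then w.h.p. $P^*$ is the only partition closed under 4-regroup. So this rule recovers the camps, and $P^*$ is the unique optimal partition.
\end{theorem}
\begin{proof}
Suppose that $P\ne P^*$ is closed under 4-regroup. Then $P$ is settled. Take $s$ and $\ell$ from Lemma~\ref{lem:shape} and put $q:=n/s$. Then $q\to\infty$, $q=O(s)$ and $\ell=q^{o(1)}$.

\medskip\noindent\emph{Step 1: many similar coalitions.}
By Lemma~\ref{lem:shape}(ii) there is $a\in[s/\ell^2,s]$ such that the coalitions with size in $[a,1.01a]$ contain $\Omega(n/\ln\ell)$ players. Put $H:=\sqrt{a\ell}$.

Fix a small constant $\eta>0$. Let $V_k$ be the union of the coalitions $B\in P$ with $\ip{z_k}{d_B}\ge\eta|B|$. Then $\|d_{V_k}\|\ge\eta|V_k|$. These coalitions cannot merge, so $v(V_k)\le O(|V_k|\sqrt n)$ by Lemma~\ref{lem:shape}(i). Now \eqref{eq:decomp} gives
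\[
\mu(\eta^2|V_k|-1)\le O(\sqrt n),\qquad\text{so}\qquad|V_k|=O\bigl(\eta^{-2}n/\sqrt L\bigr)=o(n/\ln\ell).
\]

Let $\mathcal B$ consist of the coalitions with size in $[a,1.01a]$ that lie in no $V_k$. Then $|\mathcal B|=q^{1+o(1)}$. The $z_k$ sum to zero, so $|\ip{x_i}{d_B}|\le K\eta|B|$ for $B\in\mathcal B$ and every player $i$. By Lemma~\ref{lem:small}, $\mu|B|=O(H)$. So we can choose $\eta$ such that
\begin{equation}\label{eq:unbiased}
\mu|\ip{x_i}{d_B}|\le0.01H\qquad(i\in N,\ B\in\mathcal B).
\end{equation}
By Lemma~\ref{lem:noise} the average of $w(i,B)$ over $i\in B$ is then at most
\[
0.01H+2\sqrt{1.01a\lambda(a)}\le2.03H.
\]
These affinities are non-negative. So at least $3\%$ of the members of each $B\in\mathcal B$ have $w(i,B)\le2.1H$. Call them \emph{loose}.

\medskip\noindent\emph{Step 2: cheap triples.}
Choose $\lfloor|\mathcal B|/6\rfloor$ disjoint triples from $\mathcal B$ at random. By Lemma~\ref{lem:shape}(i) the expected loss from merging a triple is
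\[
O\bigl(n\sqrt{s\ell}/|\mathcal B|^2\bigr)=a^{3/2}q^{-1+o(1)}.
\]
So for some choice at least half of the triples lose at most $a^{3/2}q^{-1+o(1)}$ each. Let $T_1,\dots,T_J$ be their unions. Let $X$ consist of the loose members of the coalitions of $\mathcal B$ that belong to no triple. Then $J=q^{1+o(1)}$ and $|X|\ge nq^{-o(1)}$.

\medskip\noindent\emph{Step 3: the regrouping.}
By Lemma~\ref{lem:recruit} and averaging, there are a union $T=T_j$ and a coalition $D\in\mathcal B$ outside the triples such that at least $0.03aq^{-0.82}$ loose members of $D$ have $g(i,T)\ge1.27\sqrt3\,H$. By \eqref{eq:unbiased} each of them satisfies
\[
w(i,T)-w(i,D)\ge(2.19-0.03-2.1)H=0.06H.
\]
Let $Y$ consist of $\lceil aq^{-0.9}\rceil$ of these players. Since $q=O(s)$, we have $aq^{-0.9}\to\infty$. So $|Y|\lambda(|Y|)=o(a\ell)$, and \eqref{eq:decomp} with Lemma~\ref{lem:noise} gives $v(Y)\ge-o(|Y|H)$.

Replace $D$ and the three coalitions that form $T$ by $T\cup Y$ and $D\setminus Y$. The value increases by at least
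\[
w(Y,T)-w(Y,D)+2v(Y)-a^{3/2}q^{-1+o(1)}\ge a^{3/2}\bigl(0.05q^{-0.9}-q^{-1+o(1)}\bigr)>0.
\]
This contradicts the choice of $P$. Finally, every outcome of an iteration and every optimal partition is closed, and so equals $P^*$.
\end{proof}

\section{Regrouping three coalitions}
\label{sec:three}

In this section $0<\varepsilon\le1/100$ and $\sigma\ge n^{1/4+\varepsilon}$, with no upper bound on $\sigma$. We construct a closed partition whose coalitions are held together by noise alone.

The difficulty is visible in the proof of Lemma~\ref{lem:shape}(iii): all the sums $w(A,B)$ must be negative, although they are on average far smaller than their standard deviations. We first find a partition with this property in which almost every player is well placed. Then we move the other players.

\subsection{Planting a second partition}

Put $m:=\lceil n^{1/2-\varepsilon}\rceil$ and $s:=\lceil n/m\rceil$. Add $ms-n<m$ \emph{auxiliary} players, with $x_i:=0$ and independent noise. They will be removed at the end. From now on $N$ and $n=ms$ refer to the enlarged set. This changes $n$ by a factor $1+o(1)$, and Lemma~\ref{lem:noise} still applies. Let
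\[
\zeta:=\frac sm,\quad\kappa:=\ln m-\ln L,\quad t:=\sqrt{\frac{4\kappa}{s-1}},\quad h:=t(s-1),\quad\omega:=ts\zeta,\quad\rho:=\frac{s-1}{n-1}.
\]
Thus $\zeta=n^{2\varepsilon+o(1)}$, $h=\Theta(\sqrt{sL})$, $\omega=\Theta(\zeta h)$ and $\mu\sqrt s=o(1)$. In the partition we seek, a player has affinity about $h$ to his own coalition, and merging two coalitions loses at least $\omega/2$.

Let $\mathcal P$ be the set of ordered partitions of $N$ into $m$ \emph{blocks} of size $s$. We view arrays as vectors with one coordinate for each pair of players. Let $I_A$ be the indicator of the pairs inside $A$. For $P\in\mathcal P$ put $I_P:=\sum_{A\in P}I_A$ and define two orthogonal projections.
\begin{itemize}
\item $\Pi'_P$ projects onto the span of the indicators of the pairs between $A$ and $B$, for distinct $A,B\in P$.
\item $\Pi''_P$ projects onto the span of the \emph{stars}. The star of $i$ is the indicator of the pairs inside $P(i)$ that contain $i$.
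\end{itemize}
Their ranges are orthogonal. Put $\Pi_P:=\Pi'_P+\Pi''_P$ and $M_P:=t(I_P-\rho I_N)$. The array $M_P$ lies in the range of $\Pi_P$.

A star has squared length $s-1$, and two stars in the same block have inner product $1$. So, denoting the stars by $\phi_i$, we have in the semidefinite order
\begin{equation}\label{eq:frame}
\Pi''_P\preceq\frac1{s-2}\sum_i\phi_i\phi_i^{\mathsf T}.
\end{equation}

Take a uniformly random $P\in\mathcal P$ and a standard array $g'$, with $P,g,g'$ independent, and define
\begin{equation}\label{eq:plant}
\tilde g:=M_P+g-\Pi_Pg+\bigl(n^{-1}\Pi'_P+L^{-1/2}\Pi''_P\bigr)g'.
\end{equation}
Let $f_P$ be the density of $\tilde g$, given $P$, with respect to the law of a standard array. Let $Z$ be the average of $f_P$ over $\mathcal P$. Using fresh randomness, draw $Q\in\mathcal P$ with probability $f_Q(\tilde g)/(|\mathcal P|Z(\tilde g))$.

By Bayes' rule $(Q,\tilde g)$ has the same law as $(P,\tilde g)$. So $Q$ looks planted in $\tilde g$. We shall show that $Q$ is so unrelated to $P$ that it keeps the properties we need when we pass from $\tilde g$ back to $g$.

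\subsection{The overlap of the two partitions}

For $A\in P$ and $C\in Q$ put $n_{AC}:=|A\cap C|$ and $\alpha_{AC}:=n_{AC}/s$. The average of the numbers $n_{AC}$ is $\zeta$. Call the cell $(A,C)$ \emph{heavy} if $n_{AC}>\nu:=\lceil L\zeta\rceil$, and \emph{light} otherwise. Put
\[
\Lambda:=t^2\Bigl(\sum_{A,C}\binom{\min\{n_{AC},\nu\}}2-\rho m\binom s2\Bigr).
\]

\begin{lemma}\label{lem:cross}
There is a constant $c_1$ such that for all fixed $P,Q\in\mathcal P$ and a standard array $\xi$
\[
\ln\E\bigl[f_P(\xi)f_Q(\xi)\bigr]\le\Lambda+\sum_{\rm heavy}n_{AC}F(\alpha_{AC})+O(L^5\zeta),
\]
where $F(\alpha):=\kappa\min\{1,2\alpha\}+\frac23\alpha\ln L+c_1$.
\end{lemma}
\begin{proof}
Let $J_P:=(1-n^{-2})^{1/2}\Pi'_P+(1-1/L)^{1/2}\Pi''_P$. With an independent standard array $\xi'$, the vector $Y_P:=J_P\xi+(\Pi_P-J_P^2)^{1/2}\xi'$ is standard normal in the range of $\Pi_P$. Given $Y_P=b_P:=J_P^{-1}M_P$, the array $\xi$ has mean $M_P$ and covariance $\mathrm{Id}-J_P^2$, so it has density $f_P$.

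Define $Y_Q$ and $b_Q$ likewise, with a further independent array in place of $\xi'$. By Bayes' rule $\E[f_Pf_Q]$ is the joint density of $(Y_P,Y_Q)$ at $b:=(b_P,b_Q)$, divided by the product of the marginal densities. So
\begin{equation}\label{eq:gauss}
\ln\E[f_Pf_Q]=-\tfrac12\ln\det\Gamma+\tfrac12\bigl(\|b\|^2-\ip b{\Gamma^{-1}b}\bigr),
\end{equation}
where the covariance $\Gamma$ has identity diagonal blocks and off-diagonal block $J_PJ_Q$. We bound the two terms separately.

\medskip\noindent\emph{The determinant.}
Put $S:=\sum_{A,C}\alpha_{AC}^2\ge1$. The indicators of the pairs between two blocks, divided by $s$, are orthonormal. Using this and \eqref{eq:frame} we find
\begin{align*}
\tr(\Pi'_P\Pi'_Q)&=\sum_{A<B,\ C<D}(\alpha_{AC}\alpha_{BD}+\alpha_{AD}\alpha_{BC})^2\le S^2,\\
\tr(\Pi'_P\Pi''_Q),\ \tr(\Pi''_P\Pi'_Q)&\le\frac{sS}{s-2}\le2S,\\
\tr(\Pi''_P\Pi''_Q)&\le\frac1{(s-2)^2}\sum_{A,C}n_{AC}^3.
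\end{align*}
For the last line, note that the two stars of a player in $A\cap C$ have inner product $n_{AC}-1$. The $P$-star and the $Q$-star of two different players have inner product $1$ if the players share a cell, and $0$ otherwise.

We have $\det\Gamma=\prod_j(1-\tau_j^2)$, where the $\tau_j$ are the singular values of
\[
J_PJ_Q=\Pi''_PJ_PJ_Q+\Pi'_PJ_PJ_Q.
\]
The first summand has norm at most $1-1/(2L)$. The second has squared Hilbert--Schmidt norm at most $\tr(\Pi'_P\Pi_Q)\le3S^2$. By Weyl's inequality at most $48L^2S^2$ of the $\tau_j$ exceed $1-1/(4L)$. Each of these contributes at most $L$ to $-\frac12\ln\det\Gamma$, since $\tau_j\le1-n^{-2}$. By convexity each of the others contributes at most $(\frac12+o(1))\tau_j^2\ln L$. As $\sum_j\tau_j^2\le\tr(\Pi_P\Pi_Q)$, we get
\[
-\tfrac12\ln\det\Gamma\le O(L^3S^2)+\tfrac23\ln L\sum_{A,C}n_{AC}\alpha_{AC}^2.
\]
The light cells contribute at most $n\nu^2/s^2=O(L^2\zeta)$ to the last sum. Let $n'$ be the number of players in heavy cells. Then $S\le O(L)+n'/s$, so $S^2\le O(L^2)+2n'/\zeta$. Since $L^3=o(\zeta)$, it follows that
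\begin{equation}\label{eq:det}
-\tfrac12\ln\det\Gamma\le O(L^5\zeta)+\sum_{\rm heavy}n_{AC}\bigl(\tfrac23\alpha_{AC}\ln L+1\bigr).
\end{equation}

\medskip\noindent\emph{The quadratic term.}
For every $u=(u_P,u_Q)$ we have $\ip b{\Gamma^{-1}b}\ge2\ip bu-\ip u{\Gamma u}$. So the second term of \eqref{eq:gauss} is at most
\begin{equation}\label{eq:test}
\tfrac12\|b-u\|^2+\ip{J_Pu_P}{J_Qu_Q}.
\end{equation}
For $A\in P$ let $r_A$ be the sum of $\alpha_{AC}^2$ over the heavy cells $(A,C)$, and put $\beta_A:=r_A/(1+r_A)$. Choose $u_P$ by $J_Pu_P=M_P-t\sum_A\beta_AI_A$. Define $r_C$, $\beta_C$ and $u_Q$ in the same way. Since $\rho\binom n2=m\binom s2$ and $t^2\binom s2=2s\kappa$, expression \eqref{eq:test} equals
\[
t^2\Bigl(\sum_{A,C}(1-\beta_A)(1-\beta_C)\binom{n_{AC}}2-\rho m\binom s2\Bigr)
+s\kappa\sum_B\Bigl(\frac{\beta_B^2}{1-1/L}+2\rho\beta_B\Bigr),
\]
where $B$ runs over the blocks of $P$ and then over those of $Q$.

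The light cells and the subtracted term contribute at most $\Lambda$. For a heavy cell we use $\binom{n_{AC}}2\le\alpha_{AC}^2\binom s2$ and $2(1-\beta_A)(1-\beta_C)\le(1-\beta_A)^2+(1-\beta_C)^2$. As $\beta_B^2+(1-\beta_B)^2r_B=r_B/(1+r_B)$, the total is at most
\[
\Lambda+\sum_B\Bigl(s\kappa\frac{r_B}{1+r_B}+O(sr_B)\Bigr)
\le\Lambda+\sum_{\rm heavy}n_{AC}\Bigl(\kappa\frac{2\alpha_{AC}}{1+\alpha_{AC}^2}+O(1)\Bigr),
\]
by the subadditivity of $r/(1+r)$. Finally, $2\alpha/(1+\alpha^2)\le\min\{1,2\alpha\}$. Together with \eqref{eq:det} this proves the claim.
\end{proof}

\begin{lemma}\label{lem:overlap}
W.h.p. the random partitions $P$ and $Q$ defined above satisfy
\begin{equation}\label{eq:spread}
\sum_{A\in P}(n_{AC}-\zeta)^2\le s\zeta/4\qquad\text{for all }C\in Q.
\end{equation}
\end{lemma}
\begin{proof}
The array $\tilde g$ has density $Z$, so $Z(\tilde g)\le1/n$ with probability at most $1/n$. Let $\mathcal E$ be the event that \eqref{eq:spread} fails. Then
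\begin{equation}\label{eq:bayes}
\Pr(\mathcal E)\le\frac1n+n\,\E_0\bigl[1_{\mathcal E}\,\E[f_Pf_Q]\bigr],
\end{equation}
where $\E_0$ and $\Pr_0$ refer to \emph{independent} uniform $P,Q\in\mathcal P$. We insert Lemma~\ref{lem:cross} and apply H\"older's inequality to three factors, with exponents $p:=1+1/L$, $p':=2(L+1)$ and $p'$. We may regard $P$ as fixed.

\medskip\noindent\emph{The heavy cells.}
The probability that $k$ given players fall into prescribed blocks of $Q$ is at most $s^k/(n(n-1)\cdots(n-k+1))\le(e/m)^k$. Hence for any non-negative integers $k_{AC}$
\begin{equation}\label{eq:cells}
\Pr\nolimits_0(n_{AC}\ge k_{AC}\text{ for all }A,C)\le\prod_{k_{AC}>0}\Bigl(\frac{e^2\zeta}{k_{AC}}\Bigr)^{k_{AC}}.
\end{equation}
We claim that $pF(\alpha)\le\ln(m\alpha)-3$ for $L/m\le\alpha\le1$ and large $n$. First, $pF(\alpha)=F(\alpha)+O(1)$. For $\alpha\ge1/4$ we have $F(\alpha)\le\ln m-\frac13\ln L+c_1$, which suffices. For $\alpha\le1/4$ we have $F(\alpha)\le3\alpha\ln m+c_1$. The function $\ln(m\alpha)-3\alpha\ln m$ is concave and tends to infinity at both $\alpha=L/m$ and $\alpha=1/4$. This proves the claim.

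Summing \eqref{eq:cells} over the possible positions and sizes of the heavy cells gives
\[
\E_0\exp\Bigl(p\sum_{\rm heavy}n_{AC}F(\alpha_{AC})\Bigr)\le\Bigl(1+\sum_{k>\nu}e^{-k}\Bigr)^{m^2}\le2.
\]

\medskip\noindent\emph{The term $\Lambda$.}
Two given players share a block of $Q$ with probability $\rho$, so $\E_0\Lambda\le0$. Exchanging two players in $Q$ changes $\Lambda$ by $O(t^2\nu)=O(L^2/m)$. Revealing the blocks of the players one by one and using the Azuma--Hoeffding bound, we get
\[
\E_0e^{p'\Lambda}\le\exp O(p'^2nL^4/m^2)=\exp O(L^6\zeta).
\]

\medskip\noindent\emph{The event $\mathcal E$.}
By \eqref{eq:cells} some cell exceeds $n^{0.1}$ with probability at most $\exp(-2n^{0.1})$. For a given $C$, the sum $\sum_A(\min\{n_{AC},n^{0.1}\}-\zeta)^2$ has mean at most $s$. It changes by $O(n^{0.1})$ when one of the $s$ members of $C$ is replaced. By Azuma's inequality it exceeds $s\zeta/4$ with probability $\exp(-\Omega(n^{0.3}))$. So $\Pr_0(\mathcal E)\le\exp(-n^{0.1})$.

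\medskip
The expectation in \eqref{eq:bayes} is thus at most $2\exp(O(L^5\zeta)-n^{0.1}/p')$. This is $o(1/n)$, since $\zeta\le n^{0.02+o(1)}$.
\end{proof}

\subsection{An almost closed partition}

Since $(Q,\tilde g)$ is distributed as $(P,\tilde g)$, we can extend the probability space by standard arrays $G,G'$ such that $Q,G,G'$ are independent and
\begin{equation}\label{eq:plantQ}
\tilde g=M_Q+G-\Pi_QG+\bigl(n^{-1}\Pi'_Q+L^{-1/2}\Pi''_Q\bigr)G'.
\end{equation}
Define the \emph{score} of player $i$ at a block $C\in Q$ by
\[
y_{iC}:=\begin{cases}h+L^{-1/2}G'(i,C)&\text{if }i\in C,\\ G(i,C)&\text{otherwise.}\end{cases}
\]
We call $y_{iQ(i)}$ the \emph{own score} of $i$. As $Q$ is uniform, w.h.p. every block $C$ has $\|d_C\|=O(\sqrt{sL})$ and contains at most $L$ auxiliary players. We can now return to the true weights $w$.

\begin{lemma}\label{lem:approx}
W.h.p. the following holds.
\begin{enumerate}[(i)]
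\item $w(i,C)=y_{iC}+O(\zeta)$ for all $i\in N$ and $C\in Q$.
\item $w(C,D)\le-2\omega/3$ for all distinct $C,D\in Q$.
\item The restriction of the matrix $w-tI_Q$ to the union of any three blocks of $Q$ has operator norm $O(\sqrt s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:spread}, for all $C,D\in Q$
\begin{equation}\label{eq:gram}
\tfrac34s\zeta\le\sum_{A\in P}n_{AC}n_{AD}\le\tfrac54s\zeta.
\end{equation}
By \eqref{eq:frame}, w.h.p. all entries of $\Pi''_Pg$ and $\Pi''_Pg'$ are $O(\sqrt{L/s})=O(t)$. Those of $\Pi'_Pg$ and $\Pi'_Pg'$ are $O(\sqrt L/s)$. So the entries of $g-\tilde g$ are $O(t)$ inside the blocks of $P$ and $O(\sqrt L/s)$ across them. With \eqref{eq:gram} this gives
\begin{equation}\label{eq:rows}
\sum_{j\in C}|g_{ij}-\tilde g_{ij}|=O(\sqrt{L\zeta})\qquad(i\in N,\ C\in Q).
\end{equation}

(i) By \eqref{eq:plantQ}, $\tilde g(i,C)=y_{iC}-\rho h$ for $i\in C$. For $i$ in another block $B$,
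\[
\tilde g(i,C)=y_{iC}-t\rho s-\frac{G(B,C)}s+\frac{G'(B,C)}{ns}.
\]
In both cases the error is $O(\sqrt L)$ w.h.p. Also $|w(i,C)-g(i,C)|\le\mu(\|d_C\|+1)=O(\sqrt L)$. Now apply \eqref{eq:rows}.

(ii) We have $\tilde g(C,D)=-t\rho s^2+G'(C,D)/n$ and $M_P(C,D)=t\sum_An_{AC}n_{AD}-t\rho s^2$. The entries of $L^{-1/2}\Pi''_Pg'$ are $o(t)$ and vanish across the blocks of $P$. So \eqref{eq:plant} gives
\[
g(C,D)=-(1+o(1))\,t\sum_An_{AC}n_{AD}+(\Pi_Pg)(C,D)+o(1).
\]
By \eqref{eq:gram} the first term is at most $-(\frac34-o(1))\omega$.

Given $P$, the array $\Pi_Pg$ is independent of $(\tilde g,Q)$. So given $P$ and $Q$, the second term is a centred normal variable of variance at most
\[
\sum_{A<B}\frac{(n_{AC}n_{BD}+n_{AD}n_{BC})^2}{s^2}+\sum_An_{AC}n_{AD}=O(s\zeta).
\]
W.h.p. it is $O(\sqrt{s\zeta L})=o(\omega)$ for all $C,D$. Finally, $\mu|\ip{d_C}{d_D}|=O(\mu sL)=o(\omega)$.

(iii) On the union of three blocks, $w-g$ has norm at most $3\mu s$, and $M_Q-tI_Q$ has norm at most $3t\rho s$. By \eqref{eq:rows}, $g-\tilde g$ has norm $O(\sqrt{L\zeta})$. All three are $o(\sqrt s)$. The restriction of $G$ has norm $O(\sqrt s)$. The restrictions of the projected terms in \eqref{eq:plantQ} are centred normal vectors in a space of dimension $3s+3$, with covariance at most the identity, so even their Euclidean lengths are $O(\sqrt s)$. These last bounds fail with probability $e^{-\Omega(s)}$, which allows a union bound over the triples.
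\end{proof}

Say that a block $C\in Q$ is \emph{open} to player $i$ if $y_{iC}\ge h-4\sqrt s$. Call $i$ \emph{$C$-mobile} if either $i\notin C$ and $C$ is open to $i$, or $i\in C$ and another block is open to $i$. For distinct blocks $C,D$ let $C^D$ be the set of non-auxiliary players $i\notin D$ such that $y_{iC}>y_{iB}$ for all blocks $B\notin\{C,D\}$. Put $\Delta:=\zeta^{1.2}$.

\begin{lemma}\label{lem:scores}
W.h.p. all scores are $O(h)$, all own scores are within $2\sqrt s$ of $h$, and the following holds for all distinct $B,C,D\in Q$.
\begin{enumerate}[(i)]
\item At most $\zeta^{1.1}$ players are $C$-mobile.
\item At most $L$ players have $|y_{iC}-\max_{A\in Q\setminus\{C\}}y_{iA}|\le2\Delta$.
\item At most $L$ of the $C$-mobile players have $|y_{iD}|\ge h/3$.
\item $\sum_{i\in C^D}y_{iD}-\sum_{i\in C}y_{iD}=o(\omega)$.
\item Let $\chi_i:=|y_{iB}|+|y_{iD}|-y_{iC}$. At most $n^{0.1}$ players $i\in C$ have $\chi_i\ge-h/20$, and $\sum_{i\in C}\max\{\chi_i,0\}=o(\omega)$.
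\end{enumerate}
\end{lemma}
\begin{proof}
Fix $Q$. The first two assertions are union bounds. For (i)--(iv) fix also $G'$, and thus the own scores.

All other scores are centred normal with variance $s$. For a given $C$, the scores $y_{iC}$ with $i\notin C$ are independent of each other and of all other scores of players outside $C$. Likewise the scores $y_{iA}$ with $i\in C$ and $A\ne C$ are independent. Since $h^2/(2s)=(2+o(1))\ln m$, another block is open to a given player with probability $\pi\le m^{-2}n^{o(1)}$. The density of a score on $[h-4\sqrt s,\infty)$ is at most $m^{-2}n^{o(1)}/\sqrt s$. Recall that $n/m^2=\zeta$.

(i) Count the players inside and outside $C$ separately. Each count is a sum of independent indicators with mean at most $n\pi\le\zeta n^{o(1)}$. Chernoff's inequality gives the claim.

(ii) and (iii) A sum of independent indicators with mean at most $n^{-0.05}$ exceeds $L/3$ with probability $n^{-\Omega(L)}$. So it suffices to write each count as at most three such sums.

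For (ii) count the players inside $C$ and, conditionally on their other scores, those outside $C$. In both cases the event forces a score at another block than the player's own into an interval of length $4\Delta$ above $h-4\sqrt s$. So the means are at most $\Delta\zeta n^{o(1)}/\sqrt s\le n^{-0.05}$.

For (iii) count separately the players in $C$, in $D$, and elsewhere. For $i\notin D$ the event $|y_{iD}|\ge h/3$ has probability $m^{-2/9+o(1)}$. So the means are at most $s\pi+n\pi m^{-2/9+o(1)}\le n^{-0.05}$.

(iv) The set $C^D\sd C$ is disjoint from $D$ and independent of the scores $y_{iD}$ with $i\notin D$. It consists of $C$-mobile players and auxiliary members of $C$. So conditionally on this set the difference is centred normal, w.h.p. with variance $O(s\zeta^{1.1})$. Hence it is $O(\zeta^{0.55}\sqrt{sL})=o(\omega)$ for all $C,D$.

(v) The inequality $\chi_i\ge-h/20$ implies $|y_{iB}|+|y_{iD}|\ge0.94h$. This has probability at most $m^{-0.88}$, independently over $i\in C$, and $sm^{-0.88}\le n^{0.09}$. Chernoff's inequality gives the first claim.

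For the second claim we no longer fix $G'$. The own scores in $C$ can be represented as $h+L^{-1/2}(\sqrt{s-2}\,\xi_i+\xi_0)$, with independent standard normal $\xi_0$ and $\xi_i$. W.h.p. $L^{-1/2}|\xi_0|\le2$ for every block. By the first claim, omitting $\xi_0$ changes the sum by $O(n^{0.1})=o(\omega)$.

The summands are then independent. Each is at most a sum of four terms $\max\{W-h,0\}$, one for each choice of the signs of $y_{iB}$ and $y_{iD}$, where $W$ is centred normal with variance $\tau^2\le(2+1/L)s$. Since $h^2/(2\tau^2)\ge\kappa-1$,
\[
\E\max\{W-h,0\}\le\frac{\tau^3}{h^2}e^{-h^2/(2\tau^2)}=O\Bigl(\frac{\sqrt s}L\cdot\frac Lm\Bigr).
\]
So the sum has mean $O(\zeta\sqrt s)$. We may truncate the summands at a constant multiple of $h$. By Chernoff's inequality the sum is then $O(\zeta\sqrt s)=O(\omega/\sqrt L)$, except with probability $\exp(-\Omega(\zeta/\sqrt L))$.
\end{proof}

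\subsection{The closed partition}

It remains to place the mobile players.

\begin{theorem}\label{thm:three}
Let $0<\varepsilon\le1/100$ and $\sigma\ge n^{1/4+\varepsilon}$. Then w.h.p. there is a partition that is closed under merge and 3-regroup, and hence also under split, transfer and swap, in which all coalitions have size $(1+o(1))n^{1/2+\varepsilon}$ and every camp makes up a fraction $1/K+o(1)$ of every coalition. So these rules do not recover the camps.
\end{theorem}
\begin{proof}
Consider the assignments of each non-auxiliary player to a block of $Q$ that is open to him. His own block is always open. Choose an assignment for which the resulting partition has the largest value. Let $\hat C$ be the set of players assigned to $C$, and let $\hat Q:=\{\hat C\mid C\in Q\}$. This is a partition of the original players.

By Lemma~\ref{lem:scores}(i), $|\hat C\sd C|=O(\zeta^{1.1})$. Since $\|d_C\|=o(s)$, the sizes and the shares of the camps are as claimed. All entries of $w$ are $O(\sqrt L)$, so Lemma~\ref{lem:approx}(i) gives
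\begin{equation}\label{eq:hat}
|w(i,\hat C)-y_{iC}|\le\Delta\qquad(i\in N,\ C\in Q).
\end{equation}
By the choice of the assignment,
\begin{equation}\label{eq:best}
w(i,\hat C)\ge w(i,\hat B)\qquad\text{if $i\in\hat C$ and $B$ is open to $i$.}
\end{equation}

\medskip\noindent\emph{Step 1: no merge applies.}
Fix distinct $C,D\in Q$, and take a player $i\in\hat C\sd C^D$ who is not counted in Lemma~\ref{lem:scores}(ii). By \eqref{eq:hat} and \eqref{eq:best}, $i\in\hat C$ iff $y_{iC}$ is his highest score. If $i\in\hat C\setminus C^D$, it follows that $i\in D$. If $i\in C^D\setminus\hat C$, it follows that $y_{iD}\ge y_{iC}\ge y_{iQ(i)}$. In both cases $C$ and $D$ are open to $i$, so he is counted in Lemma~\ref{lem:scores}(iii).

Hence $|\hat C\sd C^D|\le2L$. By Lemmas~\ref{lem:approx}(i) and~\ref{lem:scores}(iv),
\[
w(\hat C,D)-w(C,D)=o(\omega)+O(Lh)+O(\zeta^{2.1})=o(\omega).
\]
The same holds with $C$ and $D$ interchanged. By bilinearity and Lemma~\ref{lem:approx}(ii),
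\begin{equation}\label{eq:gap}
w(\hat C,\hat D)=w(C,D)+o(\omega)+O(\zeta^{2.2}\sqrt L)\le-\omega/2.
\end{equation}
By Note~\ref{note:closed} no merge applies.

\medskip
Now fix a collection $\mathcal C$ of three coalitions of $\hat Q$, and let $R$ be an optimal partition of their union. To exclude 3-regroup it suffices to prove that $v(R)\le v(\mathcal C)$.

\medskip\noindent\emph{Step 2: $R$ keeps each of the three coalitions almost intact.}
By Lemma~\ref{lem:approx}(iii), the value of any partition of $\bigcup\mathcal C$ is $t$ times the number of pairs that are together both in it and in $\mathcal C$, up to an error $O(s^{3/2})$. Indeed, the $O(\zeta^{1.1})$ players who changed their block contribute only $O(\zeta^{1.1}s\sqrt L)$.

Since $v(R)\ge v(\mathcal C)$, the partition $R$ separates $O(s^{3/2}/t)=o(s^2)$ of the pairs that are together in $\mathcal C$. So each $\hat C\in\mathcal C$ has a \emph{main part} in $R$, which contains all but $o(s)$ of its members. Let $U$ be the set of players who are not in the main part of their coalition. Let $R_0$ arise from $\mathcal C$ by uniting coalitions that have the same main part.

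\medskip\noindent\emph{Step 3: $v(R)\le v(R_0)+o(\omega)$.}
For $i\in U$ let $X_i$ be his coalition in $R_0$. Let $Y_i$ be the coalition of $R_0$ whose main part contains him, or $\emptyset$ if there is none. Then
\begin{equation}\label{eq:expand}
v(R)-v(R_0)=\sum_{i\in U}\bigl(w(i,Y_i)-w(i,X_i)\bigr)+O\bigl(|U|^{3/2}\sqrt L+\mu|U|^2\bigr).
\end{equation}
To see this, note that the sum accounts exactly for the pairs with one member in $U$. What remains is $\sum_{X\in R}v(X\cap U)$ and a bounded number of terms $\pm v(U')$ and $\pm w(U',U'')$, where $U',U''$ are classes of players of $U$ with the same pair $(X_i,Y_i)$. Lemma~\ref{lem:noise} bounds these. As $|U|=o(s)$, the error in \eqref{eq:expand} is $o(h|U|)$.

For $i\in\hat C\in\mathcal C$ define $\chi_i$ as in Lemma~\ref{lem:scores}(v), where $\hat B$ and $\hat D$ are the other two coalitions of $\mathcal C$. Since $X_i$ contains $\hat C$ and is disjoint from $Y_i$, \eqref{eq:hat} gives
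\[
w(i,Y_i)-w(i,X_i)\le\chi_i+3\Delta.
\]
A player $i\in\hat C\setminus C$ with $\chi_i\ge-h/20$ is $C$-mobile and has $|y_{iB}|\ge h/3$ or $|y_{iD}|\ge h/3$. By Lemma~\ref{lem:scores}(iii) there are at most $2L$ such players. So by Lemma~\ref{lem:scores}(v) only $O(n^{0.1})$ players of $\bigcup\mathcal C$ have $\chi_i\ge-h/20$, and the positive $\chi_i$ add up to $o(\omega)$.

Each of these $O(n^{0.1})$ players contributes $O(h)$ to the sum in \eqref{eq:expand}. Every other member of $U$ contributes at most $-h/30$. Since $v(R)\ge v(R_0)$, we conclude that $|U|=O(n^{0.1})$. Now \eqref{eq:expand} gives
\[
v(R)-v(R_0)\le o(\omega)+O(\Delta n^{0.1})+O(n^{0.2})=o(\omega).
\]

\medskip\noindent\emph{Step 4: conclusion.}
If $R_0\ne\mathcal C$, then $v(R_0)\le v(\mathcal C)-\omega/2$ by \eqref{eq:gap}. By Step 3 this contradicts the optimality of $R$. So $R_0=\mathcal C$, and each main part differs from its coalition in $O(n^{0.1})$ players.

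Let $i\in U\cap\hat C$. Applying \eqref{eq:best} with $B=Q(i)$, and then \eqref{eq:hat}, we see that his affinity to the main part of $\hat C$ is at least $h-3\sqrt s$. Since $R$ is optimal, so is his affinity to his own part of $R$. This part cannot lie inside $U$, which is too small. So it is the main part of some $\hat B\in\mathcal C$, and by \eqref{eq:hat} the block $B$ is open to $i$.

Thus replacing $\mathcal C$ by $R$ yields one of the assignments over which we maximized. Hence $v(R)\le v(\mathcal C)$.
\end{proof}

If in addition $\sigma\le(1-\varepsilon)\sigma^*$, then $P^*$ is closed as well, by Theorem~\ref{thm:four}. The two outcomes differ greatly in value. By Lemma~\ref{lem:noise}, $v(\hat Q)=O(n\sqrt{sL})$, while Lemma~\ref{lem:margin} gives $v(P^*)=\Omega(n\sqrt{nL})$. So $\hat Q$ attains only a fraction $O(m^{-1/2})$ of the optimum.

\section{Conclusions}
\label{sec:concl}

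For centred Gaussian graph games with a fixed number of equal camps we have determined the exponent of the noise up to which merge together with $r$-regroup recovers the camps. It is $0$ for $r=1$, it is $1/4$ for $r=2$ and $r=3$, and it is $1/2$ for $r\ge4$. Transfers of single players already attain the exponent $1/4$. From $r=4$ on, the threshold agrees with that of unrestricted repartitioning, including the constant.

Our results concern outcomes. They bound neither the length of an iteration nor the cost of finding an applicable rule. For $r=2$ and $r=3$ the range between $n^{1/4}/\sqrt{\ln n}$ and $n^{1/4+\varepsilon}$ remains open. The proofs also use that the expected pair values add up to almost zero, and we make no claim for other normalizations, for a growing number of camps, or for comparison relations other than the utilitarian one.

\end{document}
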